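\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Zi{\mathbb{Z}[\mathrm{i}]}
\def\Cnn{\C^{n\times n}}
\def\E{\mathop{\mathbb{E}}\nolimits}
\def\tE{\mathop{\widetilde{\mathbb{E}}}\nolimits}
\def\Prob{\mathop{\mathsf{Prob}}\nolimits}
\def\Oh{\mathcal{O}}
\def\Id{\mathsf{Id}}
\def\diag{\mathsf{diag}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\mcN{\mathcal{N}}
\def\mcE{\mathcal{E}}
\def\mcF{\mathcal{F}}
\def\mcG{\mathcal{G}}
\def\es{\mathsf{e}}
\def\vb{\mathbf{b}}
\def\vc{\mathbf{c}}
\def\e{\varepsilon}
\def\la{\lambda}
\def\PF{{\sf Path-follow}}

\title{\bf Sharp average bounds for short-step\\ eigenpair continuation}
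\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
We study the number of iterations that the eigenpair continuation
algorithm of B\"urgisser and Cucker performs on an $n\times n$ standard
complex Gaussian matrix, when the starting data are independent of the
input. From every start, one eigenpair takes at least
$n^2/(\log n)^{\Oh(1)}$ iterations with overwhelming probability. From
$\diag(1,0,\ldots,0)$ it takes $n^{2+o(1)}$ on average. All $n$ eigenpairs
take $\Omega(n^4)$ iterations on average from every initial matrix, and a
diagonal grid attains this order. The previous upper bounds were
$\Oh(n^4)$ and $\Oh(n^6)$, respectively.}
\end{quote}

\hfill\begin{minipage}{7.5cm}
{\small{\em Note that this is just an upper bound: the practical
performance of the algorithm might be much better.}

\hfill Armentano, Beltr\'an and Shub~\cite[\S2.8]{ABS}}
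\end{minipage}
\bigskip

\section{Introduction}

\subsection{The problem}

B\"urgisser and Cucker~\cite{BC} compute an eigenpair of $A\in\Cnn$ by
continuation. Their algorithm \PF\ takes a matrix $M$ with a known
eigenpair and tracks this pair along the segment $[M,A]$ with Newton's
method. Each step has angular length proportional to $\mu^{-2}$, where
$\mu$ is the current condition number. They take for $M$ a diagonal matrix
$D_n$ whose entries form a square grid. For Gaussian $A$ they bound the
average number of iterations by $\Oh(n^5)$ for a randomly chosen eigenpair
of $D_n$, and by $\Oh(n^6)$ for all of them. Later, with Armentano,
Beltr\'an and Shub~\cite{ABBCS}, they obtained $\Oh(n^4)$ for one
eigenpair by starting at $H:=\diag(1,0,\ldots,0)$.

Such bounds can be improved by a finer analysis or by a better start. We
find how much can be gained in these two ways. The table lists average
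numbers of iterations, for starts independent of the input.

\begin{center}
\begin{tabular}{llcc}
task & start & previous bound & this paper\\ \hline
one eigenpair & any & & $\Omega(n^2/\log^{27}n)$\\
one eigenpair & $H$ & $\Oh(n^4)$ & $n^{2+o(1)}$\\
one eigenpair & random eigenpair of $D_n$ & $\Oh(n^5)$ & $\Theta(n^3)$\\
all eigenpairs & any & & $\Omega(n^4)$\\
all eigenpairs & $D_n$ & $\Oh(n^6)$ & $\Theta(n^4)$
\end{tabular}
\end{center}

\noindent
Thus the best exponent is $2$ for one eigenpair and $4$ for all of them.
In particular, the path issuing from $H$ is cheaper, by a factor
$n^{1-o(1)}$, than the average path of any complete set.

\subsection{A few words on the exponents}

Here is an informal explanation. Let $\|M\|_F=1$ and write the path as
$A+sM$, with $s$ decreasing from $\infty$ to $0$. The number of iterations
is about $n\int W\,ds$, where $W=\mu^2/\|A+sM\|_F^2$. The eigenvalues of
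$A$ fill the disc of radius $\sqrt n$ with spacing of order one. The size
of $W$ is $n$ in the bulk of this disc, but only $\sqrt n$ at its edge.

No choice of $M$ can disperse the bulk while $s\ll n$. This accounts for
$n\cdot n\cdot n$ iterations on a typical path. No choice of $M$ can pull
even one eigenvalue away from the disc while $s\ll\sqrt n$. This accounts
for $n\cdot\sqrt n\cdot\sqrt n$ iterations on every path.

Most of our work goes into showing that $H$ attains the second order. The
eigenvalue we follow arrives from infinity and meets the disc at
$s\approx\sqrt n$. We first prove that it then travels only a distance
$n^{o(1)}$, so that it never reaches the bulk. This is not yet enough,
because $W$ has a heavy tail and the path might favour the worst
conditioned spots of the edge. To exclude this we show that the landing
place is determined, up to $n^{o(1)}$, by slightly fewer than $\sqrt n$
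rows of a Hessenberg form of $A$. The remaining rows carry enough
randomness to bound the mean of $W$ at that place.

\subsection{A few words on scope}

Our lower bounds concern straight segments, starts independent of $A$, and
the step size of~\cite{BC}. They say nothing about methods with longer
steps. Our upper bounds hold for every step rule whose iteration count is
$\Oh(1+\int\mu^2)$. This includes rules governed by the condition length
of~\cite{Arm}. For one eigenpair a factor $n^{o(1)}$ remains between our
bounds. As in~\cite{BC}, arithmetic is exact. We do not treat smoothed
analysis.

\subsection{Previous and related work}

The closest results are in~\cite{BC,ABS,ABBCS}, which build on
Armentano~\cite{Arm}. For all eigenpairs and an initial matrix $M$,
\cite[Theorem~11]{ABS} gives $\Oh(n^4\mu_{\max}^2(M))$ iterations. For
normal $M$ we obtain $\Oh(n^3\mu_{\max}(M))$. For one eigenpair,
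\cite[Theorem~13]{ABS} gives $\Oh(n^3)$ under the idealized assumption
that a random eigenpair of an independent Gaussian matrix is supplied. The
start $H$ beats that bound too. We know of no earlier polynomial lower
bound valid for all starts. Outside continuation there are much faster
algorithms, notably the backward-error diagonalization of~\cite{BGKS}.

That eigenvalues are better conditioned at the edge than in the bulk is
known from work on eigenvector overlaps~\cite{CM,BD,Fy} and on least
singular values~\cite{CES}. We use a product formula of Bourgade and
Dubach~\cite{BD}. The outlier created by a rank-one perturbation was
studied by Tao~\cite{Tao}. Its eigenvalue condition number, for
$s/\sqrt n$ fixed and greater than $1$, was found by Dubach, Fares and
Thomas~\cite{DFT}. We need the entire trajectory, including the part with
$s\le\sqrt n$. Dubach and Erd\H os~\cite{DE} studied such trajectories for
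a Hermitian unperturbed matrix. Our transfer of estimates from $A$ to
$A+sM$ is the second moment method, as used for instance in~\cite{MRZ}.

\subsection{Structure of the exposition}

Section~\ref{s:prelim} fixes notation and states the main results. The
other sections contain proofs. Sections~\ref{s:cond} and~\ref{s:all} deal
with all eigenpairs, Sections~\ref{s:gin} and~\ref{s:lower} with the lower
bound for one eigenpair, and Sections~\ref{s:path} and~\ref{s:upper} with
the start $H$.

\section{Preliminaries, Basic Ideas, and Main Results}\label{s:prelim}

\subsection{Condition of an eigenpair}

We write $\|~\|$ for the operator norm, $\|~\|_F$ for the Frobenius norm,
and $Q-z$ for $Q-z\Id$. For $\la\in\C$ and $v\ne0$, let $Q_{\la,v}$ be the
compression of $Q-\la$ to $v^\perp$. If $\la$ is a simple eigenvalue of
$Q$ with eigenvector $v$, we put
$$
 W(Q,\la):=\|Q_{\la,v}^{-1}\|^2,\qquad
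 \mu(Q,\la,v):=\|Q\|_F\,\|Q_{\la,v}^{-1}\|.
$$
The maximum of $\mu$ over the eigenpairs of $Q$ is $\mu_{\max}(Q)$. A sum
$\sum_\la W(Q,\la)$ runs over the eigenvalues of $Q$.

\begin{lemma}\label{l:max}
Let $\la$ be a simple eigenvalue of $Q$ in the interior of a closed disc
$D$. Let $F$ be a function such that $F(w)/\det(Q-w)$ extends
holomorphically to a neighbourhood of $D$. Then
$$
 W(Q,\la)^{1/2}\,|F'(\la)|\le
 \max_{w\in\partial D}\frac{\|F(w)(Q-w)^{-1}\|}{|w-\la|}.
$$
\end{lemma}

\begin{proof}
In an orthonormal basis beginning with $v$, the matrix $Q$ is block
triangular. So $Q_{\la,v}+\la-w$ has determinant $\det(Q-w)/(\la-w)$, and
its inverse is a block of $(Q-w)^{-1}$. Hence
$F(w)(w-\la)^{-1}(Q_{\la,v}+\la-w)^{-1}$ is holomorphic on $D$. Its value
at $\la$ is $F'(\la)Q_{\la,v}^{-1}$. Apply the maximum principle.
\end{proof}

\subsection{The continuation algorithm}

An {\em initial triple} $(M,\la,v)$ consists of a matrix, one of its simple
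eigenvalues, and a corresponding eigenvector. We scale it so that
$\|M\|_F=1$. Up to positive factors, the points of $[M,A]$ other than $M$
are the matrices $A+sM$ with $s\ge0$. Matrices with a multiple eigenvalue
form a set of real codimension two. So for almost all $A$, every $A+sM$
with $s\in\R$ has simple spectrum. We denote by $\la_s$ the continuous
branch of eigenvalues of $A+sM$ with $\la_s/s\to\la$ as $s\to\infty$.

Let $K=K(A,M,\la)$ be the number of iterations of \PF. Let $L$ be the
integral of $\mu^2$ along the followed branch, with respect to the angle
$\theta$ between $M$ and the current matrix. The only fact we need about
the algorithm is \cite[Proposition~2.19]{BC}: it returns an approximate
eigenpair of $A$ in Smale's sense, and
\begin{equation}\label{e:KL}
 cL\le K\le 1+CL .
\end{equation}
Here and below, $c$ and $C$ are positive absolute constants that may change
from line to line. The term $1$ allows for a shortened last step. The proof
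in~\cite{BC} uses only that the followed eigenvalue stays simple; see also
\cite[Proposition~9]{ABS}.

Write $A=\alpha M+A^\perp$ with $\alpha=\re\langle A,M\rangle_F$. Then
$\cot\theta=(\alpha+s)/\|A^\perp\|_F$, so that
$|d\theta|=\|A^\perp\|_F\,ds/\|A+sM\|_F^2$. Therefore
\begin{equation}\label{e:L}
 L=\|A^\perp\|_F\int_0^\infty W(A+sM,\la_s)\,ds .
\end{equation}

\subsection{Gaussian measures and conventions}

A {\em standard} Gaussian has density $\pi^{-1}e^{-|z|^2}$ on $\C$. A
vector or matrix is standard if its entries are independent standard
Gaussians. We write $\mcN(\overline Q,\Id)$ for the law of $\overline Q$
plus a standard matrix. Throughout, $A\in\Cnn$ is standard, and in proofs
$n$ is large. We write $\Gamma_j$ for a Gamma variable of shape $j$, and
$\|X\|_p=(\E|X|^p)^{1/p}$. Integrals over plane regions are with respect to
area.

An event holds {\em with overwhelming probability} (w.o.p.) if, for every
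$D$, it fails with probability $\Oh(n^{-D})$, uniformly in the parameters
involved. We write $X\prec Y$ if, for every $\e>0$, we have $X\le n^\e Y$
w.o.p. A sequence $d=d_n\ge1$ is {\em subpolynomial} if $d=n^{o(1)}$. By a
diagonal argument, $X\prec Y$ holds exactly when $X\le dY$ w.o.p.\ for some
subpolynomial $d$.

W.o.p., $n/2\le\|A^\perp\|_F\le\|A\|_F\le2n$. We fix $C_0\ge4$ such that
\begin{equation}\label{e:norm}
 \Prob\{\|A\|>t/4\}\le e^{-ct^2}\qquad\text{for all }t\ge C_0\sqrt n .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{t:lower}
For every initial triple $(M,\la,v)$, and uniformly in this triple,
$$
 K(A,M,\la)\ge\frac{n^2}{(\log n)^{27}}
$$
with overwhelming probability over the standard Gaussian matrix $A$.
\end{theorem}

\begin{theorem}\label{t:upper}
Let $H=\diag(1,0,\ldots,0)$ and let $A$ be standard Gaussian. Then
$\E K(A,H,1)=n^{2+o(1)}$.
\end{theorem}

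\begin{theorem}\label{t:all}
Let $M$ have distinct eigenvalues $\la_1,\ldots,\la_n$ and let $A$ be
standard Gaussian.

{\bf (a)} We have $\sum_j\E K(A,M,\la_j)\ge c\,n^4$.

{\bf (b)} If $M$ is normal, then
$\sum_j\E K(A,M,\la_j)\le C\,n^3\mu_{\max}(M)$.
\end{theorem}

Both lower bounds are uniform, so they also hold for random starts
independent of $A$. We have not tried to optimize the exponent $27$.

The algorithm {\sf Single\_Eigenpair} of~\cite{BC} follows a uniformly
chosen eigenpair of $D_n$, and {\sf All\_Eigenpairs} follows all of them.
Since $\mu_{\max}(D_n)=\Theta(n)$ by \cite[Lemma~2.20]{BC}, we obtain their
exact orders.

\begin{corollary}
On standard Gaussian input, {\sf Single\_Eigenpair} performs $\Theta(n^3)$
iterations on average and {\sf All\_Eigenpairs} performs $\Theta(n^4)$.
\end{corollary}

An iteration takes $\Oh(n^3)$ operations. The average costs $\Oh(n^8)$ and
$\Oh(n^9)$ in~\cite{BC} thus become $\Oh(n^6)$ and $\Oh(n^7)$. The cost
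$\Oh(n^7)$ for the start $H$ in~\cite{ABBCS} becomes $\Oh(n^{5+\e})$ for
every $\e>0$.

\section{Some properties of the average condition}\label{s:cond}

Let $m=n-1$. For $Y_0\in\C^{m\times m}$ define the weighted expectation
$$
 \tE_{Y_0}\Phi:=\frac{\E\big(|\det Y|^2\,\Phi(Y)\big)}{\E|\det Y|^2},
 \qquad Y\sim\mcN(Y_0,\Id).
$$
The coarea computation in \cite[\S6.4]{BC} shows the following. For each
$\overline Q$ there is a probability law on pairs $(\la,v)$ such that, for
$Q\sim\mcN(\overline Q,\Id)$ with eigenpairs $(\la_j,v_j)$,
\begin{equation}\label{e:coarea}
 \frac1n\E\sum_j\Phi(\la_j,Q_{\la_j,v_j})
 =\E_{(\la,v)}\tE_{\overline Q_{\la,v}}\Phi(\la,\cdot).
\end{equation}
Here $\Phi(\la,Y)\ge0$ is any measurable function of $\la$ and the singular
values of $Y$.

Let $\es_k$ be the $k$th elementary symmetric polynomial. Let
$t=(t_1,\ldots,t_m)$ and $u=(u_1,\ldots,u_m)$ be the squared singular
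values of $Y_0$ and of $Y^{-1}$. Let $J\in\{0,\ldots,m\}$ be random, with
$\Prob\{J=j\}$ proportional to $j!\,\es_{m-j}(t)$. The next identity
refines the bound $\tE_{Y_0}\es_1(u)\le m$ of
\cite[Proposition~18]{ABS}.

\begin{lemma}\label{l:minors}
For $0\le k\le m$ we have $\tE_{Y_0}\es_k(u)=\frac1{k!}\E\binom Jk$.
\end{lemma}

\begin{proof}
The number $|\det Y|^2\es_k(u)$ is the sum of the squared moduli of the
minors of $Y$ of size $m-k$. Write $Y=Y_0+G$ and expand each of these into
products of a minor of $Y_0$ and a minor of $G$. Distinct minors of $G$ are
orthogonal in $L^2$, and one of size $l$ has second moment $l!$. A minor of
$Y_0$ of size $m-j$ occurs in $\binom jk^2$ of the expansions. Hence
$$
 \E|\det Y|^2\es_k(u)=\sum_{j\ge k}\binom jk^2(j-k)!\,\es_{m-j}(t)
 =\frac1{k!}\sum_j\binom jk j!\,\es_{m-j}(t).
$$
Divide by the case $k=0$.
\end{proof}

\begin{proposition}\label{p:weighted}
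For every $Y_0$ the following hold.

{\bf (a)} $\tE_{Y_0}\|Y^{-1}\|^2\le\min\{m,1+\kappa\}$, where
$\kappa:=\sup_{x>0}\big(2\sum_i\frac{x}{x+t_i}-x\big)$.

{\bf (b)} $\tE_{Y_0}\|Y^{-1}\|^2\ge
\frac14\big(m-\|Y_0\|_F^2/m\big)-\sqrt m$.

{\bf (c)} $\tE_{Y_0}\|Y^{-1}\|^3\le2m^{3/2}$.
\end{proposition}

\begin{proof}
(a) The left side is at most $\tE_{Y_0}\es_1(u)=\E J\le m$. Let
$P(x)=\prod_i(x+t_i)$ and $Z=\int_0^\infty e^{-x}P\,dx$. Expanding $P$
gives $\int_0^\infty e^{-x}xP'\,dx=Z\E J$ and
$\int_0^\infty e^{-x}xP\,dx=Z(\E J+1)$. Since $2xP'\le(x+\kappa)P$, we get
$2\E J\le\E J+1+\kappa$.

(b) The variable $l=m-J$ has weights proportional to $p_l/l!$, where
$p_l=\es_l(t)/\binom ml$. Put $p_{m+1}=0$. By Newton's inequalities,
$r_l=p_{l+1}/p_l$ is nonincreasing on the support of $l$. Shifting the
summation index, and using Chebyshev's association inequality, we get
$$
 \E l=\E r_l\le r_0=\|Y_0\|_F^2/m,\qquad
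 \E\, l(l-1)=\E(l\,r_l)\le(\E l)^2 .
$$
So $\E J\ge m-\|Y_0\|_F^2/m$, and the variance of $J$ is at most
$\E l\le m$. Since $2\es_2\le\es_1^2$,
$$
 \max_iu_i\ge\frac{\sum_iu_i^2}{\sum_iu_i}
 =\es_1(u)-\frac{2\es_2(u)}{\es_1(u)}\ge\es_1(u)-\sqrt{2\es_2(u)} .
$$
By Lemma~\ref{l:minors}, the mean of the right side is at least
$\E J-(\E J^2/2)^{1/2}\ge(1-2^{-1/2})\E J-\sqrt m$.

(c) Let $\delta_i$ be the distance from the $i$th column of $Y$ to the span
of the others. Then
$\|Y^{-1}\|_F^3=(\sum_i\delta_i^{-2})^{3/2}\le\sqrt m\sum_i\delta_i^{-3}$.
Given the other columns, $|\det Y|$ is a constant times $\delta_i$, and
$\delta_i$ is the modulus of a shifted standard Gaussian. For such a
variable $\E\delta_i^{-1}\le\sqrt\pi$ and $\E\delta_i^2\ge1$. Hence
$\tE_{Y_0}\delta_i^{-3}\le\sqrt\pi$.
\end{proof}

Part~(c) and~\eqref{e:coarea} give
$\|\sum_\la W(A+sM,\la)\|_{3/2}\le Cn^2$. By H\"older's inequality, every
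event $\mcE$ satisfies
\begin{equation}\label{e:rare}
 \E\Big(1_{\mcE}\,(1+\|A\|_F)\sum_\la W(A+sM,\la)\Big)
 \le Cn^3\Prob(\mcE)^{1/6}.
\end{equation}
So for each $s$ we may restrict expectations to an event of overwhelming
probability. We can also discard large values of $s$.

\begin{lemma}\label{l:tail}
Let $M$ be normal, with a simple eigenvalue $\la$ at distance at least
$\Delta$ from the others. Put $s_1=C_0\sqrt n/\Delta$. Then
$$
 \E\Big(\|A\|_F\int_{s_1}^\infty W(A+sM,\la_s)\,ds\Big)\le C\sqrt n/\Delta.
$$
\end{lemma}

\begin{proof}
Suppose $\|A\|\le s\Delta/4$. On the circle $|w-s\la|=s\Delta/2$, the
resolvent of $A+sM$ has norm at most $4/(s\Delta)$. The same holds for all
larger $s$. By continuity, $\la_s$ is the only eigenvalue inside the
circle. Lemma~\ref{l:max} with $F(w)=w-\la_s$ gives $W\le16/(s\Delta)^2$.
By~\eqref{e:norm} and~\eqref{e:rare}, the event $\|A\|>s\Delta/4$
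contributes at most $Cn^3e^{-c(s\Delta)^2}$. Integrate both bounds over
$s\ge s_1$.
\end{proof}

\section{Proof of Theorem~\ref{t:all}}\label{s:all}

The $n$ branches exhaust the spectrum of $A+sM$. By~\eqref{e:KL},
\eqref{e:L} and~\eqref{e:rare}, our task is to estimate $n\int w(s)\,ds$,
where $w(s):=\E\sum_\la W(A+sM,\la)$.

\subsection{The lower bound}

Let $0\le s\le n/200$. In the QR decomposition of $A$, the rows of the
triangular factor have mean squared norms $1,3,\ldots,2n-1$. The nuclear
norm of a matrix is at most the sum of the norms of its rows. So the
nuclear norm of $A$ has mean at most
$\sum_i\sqrt{2i-1}=(\frac{2\sqrt2}3+o(1))n^{3/2}$. That of $sM$ is at most
$s\sqrt n$. By Weyl's inequality, the eigenvalues of $A+sM$ satisfy
$\E\sum|\la|\le0.95\,n^{3/2}$. Hence, on average, at least $n/50$ of them
have $|\la|\le0.97\sqrt n$.

For such $\la$ and any $v$, the matrix $Y_0=(sM)_{\la,v}$ satisfies
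$\|Y_0\|_F^2/m\le(|\la|+s/\sqrt m)^2\le0.96\,n$.
Proposition~\ref{p:weighted}(b) gives $\tE_{Y_0}\|Y^{-1}\|^2\ge n/200$.
By~\eqref{e:coarea}, $w(s)\ge cn^2$. Integration over $[0,n/200]$
proves~(a).

\subsection{The upper bound}

The least distance between eigenvalues of $M$ is $\Delta=1/\mu_{\max}(M)$.
Put $y=s\Delta$. A disc of radius $\varrho$ contains at most
$(1+2\varrho/y)^2\le2+8\varrho^2/y^2$ eigenvalues of $sM$. So the $i$th
smallest squared singular value of $sM-\la$ is at least $(i-2)y^2/8$. By
interlacing, that of $(sM)_{\la,v}$ is at least $(i-3)y^2/8$. Using
$x/(x+t)\le\frac12\sqrt{x/t}$ we obtain
$$
 \sum_i\frac x{x+t_i}\le3+\frac{\sqrt{8xn}}y,\qquad\text{hence}\qquad
 \kappa\le6+\frac{8n}{y^2}.
$$
Proposition~\ref{p:weighted}(a) and~\eqref{e:coarea} now yield
$$
 \int_0^{s_1}w(s)\,ds\le\frac n\Delta\int_0^{C_0\sqrt n}
 \min\Big\{n,\,7+\frac{8n}{y^2}\Big\}\,dy\le\frac{Cn^2}\Delta .
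$$
Together with Lemma~\ref{l:tail}, this proves~(b). \qed

\section{The spectrum and resolvent of a Gaussian matrix}\label{s:gin}

From now on
$$
 R:=\log^2n,\qquad N:=(\log n)^{2/3},\qquad\eta:=1/\log n,
$$
and
$$
 \Lambda(z):=\begin{cases}
 \sqrt n\,(1+\sqrt n-|z|)&\text{if }|z|\le\sqrt n,\\[2pt]
 (1+|z|)/(1+|z|-\sqrt n)&\text{if }|z|>\sqrt n.\end{cases}
$$
The function $\Lambda$ is at least $1$, and it varies by a bounded factor
on discs of bounded radius. It equals $n^{1/2+o(1)}$ at subpolynomial
distance from the circle $|z|=\sqrt n$.

In this section $B$ is a standard $m\times m$ matrix with
$n-\sqrt n\le m\le n$, and $\beta_1,\ldots,\beta_m$ are its eigenvalues.

\subsection{Regular spectra}

Put $T(z):=\sum_j(R^2+|z-\beta_j|^2)^{-1}$. We call the spectrum
{\em regular} if
\begin{itemize}
\item[(R1)] $|\beta_j|\le\sqrt n+\log n$ for all $j$;
\item[(R2)] every disc of radius $1$ contains at most $N$ eigenvalues;
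\item[(R3)] every disc of radius $R$ inside $\{|z|\le\sqrt n\}$ contains at
least $R^2/2$ eigenvalues;
\item[(R4)] $c\Lambda(z)/R^2\le e^{T(z)}\le C\Lambda(z)$ whenever
$|z|\le n$.
\end{itemize}

\begin{lemma}
For suitable constants in {\rm(R4)}, the spectrum is regular w.o.p.
\end{lemma}

\begin{proof}
The eigenvalues form a determinantal process with kernel
$\mathcal K_m(z,w)=\pi^{-1}e^{-(|z|^2+|w|^2)/2}\sum_{l<m}(z\bar w)^l/l!$;
see \cite[Chapter~4]{HKPV}. By the Poisson tail bound, its density
$\varrho(z)$ differs from $\pi^{-1}1_{|z|\le\sqrt m}$ by at most
$e^{-(|z|-\sqrt m)^2}$. This gives (R1).

The number of points in a disc of radius $2$ is a sum of independent
Bernoulli variables. Their parameters $p_1\ge p_2\ge\cdots$ are the
eigenvalues of $\mathcal K_m$ restricted to the disc
\cite[Theorem~4.5.3]{HKPV}. As operators,
$\mathcal K_m\le\mathcal K_\infty$. The restriction of $\mathcal K_\infty$
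has eigenvalues $\Prob\{\Gamma_j\le4\}$, whatever the centre of the disc.
So $p_j\le4^j/j!$. The count therefore exceeds $N$ with probability at most
$(\sum_{j>N/2}p_j)^{N/2}\le e^{-cN^2}$. A union bound over centres in $\Zi$
gives (R2).

For bounded real $\varphi$, the inequality $\det(\Id+X)\le e^{\tr X}$ for
Hermitian $X>-\Id$ gives
$\E\exp\sum_j\varphi(\beta_j)\le\exp\int(e^\varphi-1)\varrho$. The
resulting Chernoff bounds imply (R3), again by a union bound. They also
give $\Prob\{|T(z)-\E T(z)|>1\}\le2e^{-R^2/4}$. A net then shows that
w.o.p.\ $|T(z)-\E T(z)|\le2$ for all $|z|\le n$. Finally, with
$u=m-|z|^2+R^2$,
$$
 \E T(z)+\Oh(1)=\frac1\pi\int_{|w|^2\le m}\frac{dw}{R^2+|z-w|^2}
 =\log\frac{u+\sqrt{u^2+4R^2|z|^2}}{2R^2}.
$$
The last fraction has order $(u+R|z|)/R^2$ if $u\ge0$, and order
$|z|^2/(|u|+R|z|)$ if $u<0$. Both cases give (R4).
\end{proof}

\subsection{The product formula}

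Condition on the spectrum, listed in any order that depends on the spectrum
alone. The lower triangular Schur form of $B$ has independent standard
entries $t_{jl}$ below the diagonal. Let $\vb,\vc\in\C^m$ be standard and
independent of $B$ and of each other. Let $t_{j0}$ be the coordinates of
$\vc$ in the Schur basis. The coordinates $y_j(z)$ of $(z-B)^{-1}\vc$ in
this basis satisfy
\begin{equation}\label{e:rec}
 y_j(z)=\frac1{z-\beta_j}\sum_{l=0}^{j-1}t_{jl}\,y_l(z),\qquad y_0:=1.
\end{equation}
Given the previous rows, the sum is Gaussian with variance
$\sum_{l<j}|y_l(z)|^2$. So for fixed $z$, with $\delta_l=|z-\beta_l|$,
\begin{equation}\label{e:prod}
 \sum_{l=0}^j|y_l(z)|^2
 =\prod_{l=1}^j\Big(1+\frac{|\gamma_l|^2}{\delta_l^2}\Big),
\end{equation}
where the $\gamma_l$ are independent and standard. For $j=m$ the left side
is $1+\|(B-z)^{-1}\vc\|^2$. This is the formula of \cite[Theorem~2.2]{BD},
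in the form of \cite[Lemma~11]{DFT}. We put
$$
 h(z):=\vb^T(B-z)^{-1}\vc .
$$

\begin{lemma}\label{l:res}
Conditionally on a regular spectrum, and uniformly in it, the following
hold for $|z|\le n$.

{\bf (a)} Suppose that $I\subseteq\{1,\ldots,m\}$ omits at most $R^2$
indices, and that $\delta_j>0$ for $j\in I$. Let
$\Pi_I=\prod_{j\in I}(1+|\gamma_j|^2/\delta_j^2)$. Then
$\|\Pi_I^{-1}\|_p\le CR^2/\Lambda(z)$ for $1\le p\le R$. In particular,
$\Pi_I\ge c\Lambda(z)/R^2$ w.o.p.

{\bf (b)} Suppose that $\min_j\delta_j\ge\eta/2$. For each fixed $p$, the
quantities
$$
 \|(B-z)^{-1}\|_F,\quad\|(B-z)^{-1}\vc\|,\quad\|\vb^T(B-z)^{-1}\|,
 \quad|h(z)|
$$
have $L^p$ norm at most $n^{o(1)}\Lambda(z)^{1/2}$.

{\bf (c)} These four quantities and $|h'(z)|$ are $\prec\Lambda(z)^{1/2}$,
simultaneously for all $|z|\le n-1$ at distance at least $\eta$ from the
spectrum.
\end{lemma}

\begin{proof}
(a) Let $u_j=(R^2+\delta_j^2)^{-1}\le\delta_j^{-2}$. Taylor's formula gives
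$\E(1+u_j|\gamma_j|^2)^{-p}\le\exp(-pu_j+2p^2u_j^2)$. Moreover
$\sum_Iu_j\ge T(z)-1$ and $p\sum_ju_j^2\le T(z)/R=o(1)$. Now use (R4). For
the last claim, apply Markov's inequality with $p=R$.

(b) We have $\sum_j\log(1+\delta_j^{-2})\le T(z)+\Oh(N\log\log n)$. Indeed,
by (R2) the terms with $\delta_j\le R$ add up to $\Oh(N\log\log n)$. Each
other term exceeds $u_j$ by at most $R^2\delta_j^{-4}$, and these excesses
add up to $\Oh(N)$. Next, with $\theta_j=1/(1+\delta_j^2)$ and integer $p$,
$$
 \E\Big(\frac{1+|\gamma_j|^2/\delta_j^2}{1+1/\delta_j^2}\Big)^p
 =\E\big(1+\theta_j(|\gamma_j|^2-1)\big)^p\le1+C_p\theta_j^2,
$$
and $\sum_j\theta_j^2=\Oh(N)$. Since $N\log\log n=o(\log n)$,
\eqref{e:prod} and (R4) give the claim for $(B-z)^{-1}\vc$. Averaging over
$\vc$ and using Jensen's inequality gives it for the Frobenius norm. The
other two claims follow because $\vb$ is Gaussian and independent of
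$(B,\vc)$.

(c) Let $X(z)$ be one of the four quantities. The integral of
$(X/\Lambda^{1/2})^p$ over the region in~(b) has mean at most $n^{2+o(1)}$.
Apply Markov's inequality with $p$ large. Then use the sub-mean-value
inequality, and Cauchy's estimate for $h'$, on discs of radius $\eta/2$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

\subsection{No eigenpair is much better than an edge eigenpair}

\begin{proposition}\label{p:min}
W.o.p., every eigenvalue of $A$ satisfies $W(A,\la)\ge\sqrt n/(3R^{13})$.
\end{proposition}

\begin{proof}
For an eigenpair $(\la,v)$, let $Y=A_{\la,v}$ and let $u$ list the squared
singular values of $Y^{-1}$. Put $\Lambda_+=\sqrt n+(n-|\la|^2)_+$.

Condition on a regular spectrum and list $\la$ last in the Schur form. Then
$Y+\la$ is the leading block. Let $\vc$ be an independent standard vector.
By~\eqref{e:prod} and Lemma~\ref{l:res}(a), w.o.p.\
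$1+\|Y^{-1}\vc\|^2\ge c\Lambda(\la)/R^2$. Also
$\|Y^{-1}\vc\|^2\le R\,\es_1(u)$ w.o.p. By (R1),
$\Lambda_+\le C\Lambda(\la)\log n$. So w.o.p.\ all eigenvalues satisfy
\begin{equation}\label{e:frob}
 \es_1(u)\ge\Lambda_+/R^4 .
\end{equation}

It remains to show that this sum is not spread over too many terms.
Apply~\eqref{e:coarea} with $\overline Q=0$, so that $Y_0=-\la\Id$.
Multiplying the density of the eigenvalues by $\Prob\{J=j\}$ gives
$\pi^{-1}e^{-|\la|^2}|\la|^{2l}/l!$, where $l=n-1-j$. Under this density,
$|\la|^2$ is distributed as $\Gamma_{n-j}$. By Lemma~\ref{l:minors},
$$
 \E\sum_\la\frac{\es_k(u)}{\Lambda_+^k}
 \le\frac1{k!^2}\sum_{j=0}^{n-1}
 \E\Big(\frac j{\sqrt n+(n-\Gamma_{n-j})_+}\Big)^k
 \le\frac{n\,(C\sqrt k)^k}{k!^2}\qquad(1\le k<n).
$$
The last step uses
$j\le(n-\Gamma_{n-j})_++|\Gamma_{n-j}-(n-j)|$ and
$\|\Gamma_{n-j}-(n-j)\|_k\le C\sqrt{kn}$.

If $\max_iu_i\le\es_1(u)/(2k)$, then choosing $k$ distinct indices one at a
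time shows that $k!\,\es_k(u)\ge(\es_1(u)/2)^k$. By Markov's inequality,
the probability that this happens at an eigenvalue
satisfying~\eqref{e:frob} is at most $n(CR^4/\sqrt k)^k$. Take
$k=\lceil R^9\rceil$.
\end{proof}

\subsection{Transfer to the path}

\begin{lemma}\label{l:transfer}
There is $c_0>0$ with the following property, for large $n$. Let
$\mcE\subseteq\Cnn$ be a Borel set invariant under unitary conjugation and
under adding multiples of $\Id$. If $\|M\|_F\le1$ and
$0\le s\le c_0\sqrt n$, then
$$
 \Prob\{A+sM\in\mcE\}\le2\Prob\{A\in\mcE\}^{1/2}.
$$
\end{lemma}

\begin{proof}
By invariance we may assume $\tr M=0$, and we may replace $M$ by $UMU^*$
with $U$ an independent Haar unitary. The density of $A+sUMU^*$ with
respect to the law of $A$ has second moment
$$
 Z=\E\exp\big(2s^2\re\langle UMU^*,M\rangle_F\big).
$$
By Cauchy--Schwarz it suffices to show that $Z\le4$.

We compare $U$ with a standard matrix $G$ through the polar decomposition
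$G=UP$, a device going back to~\cite{MP}. The factors $U$ and $P$ are
independent. The map $X\mapsto\E PXP$ commutes with unitary conjugation, so
it has the form $X\mapsto\alpha X+\beta(\tr X)\Id$. Its trace is
$n^2\alpha+n\beta=\E(\tr P)^2$, and its value at $\Id$ gives
$\alpha+n\beta=n$. Since $\tr P\ge\|G\|_F^2/\|G\|$, we have
$\E(\tr P)^2\ge cn^3$. Hence $\alpha\ge cn$.

Now $\E(GMG^*\mid U)=\alpha UMU^*$. By Jensen's inequality,
$Z\le\E\exp(\theta\re\langle GMG^*,M\rangle_F)$ with $\theta=2s^2/\alpha$.
For small $c_0$ we have $\theta\le\frac12$. The Hermitian form
$G\mapsto\re\langle GMG^*,M\rangle_F$ has eigenvalues $\xi_i$ with
$\sum\xi_i=|\tr M|^2=0$ and $\sum\xi_i^2\le\|M\|_F^4\le1$. Therefore
$Z\le\prod_i(1-\theta\xi_i)^{-1}\le e^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\mcE$ be the set of matrices violating the conclusion of
Proposition~\ref{p:min}. It has the invariance required in
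Lemma~\ref{l:transfer}. By Fubini's theorem and Markov's inequality,
w.o.p.\ $A+sM\notin\mcE$ on at least half of the interval $[0,c_0\sqrt n]$.
Whichever branch is followed, \eqref{e:L} then gives
$L\ge cn^2/R^{13}=cn^2/\log^{26}n$. Conclude with~\eqref{e:KL}.
\end{proof}

\section{The path issuing from $H$}\label{s:path}

Let $s_1=C_0\sqrt n$ and $\rho=\sqrt n+2\log n$, and write
$$
 A=\begin{bmatrix}a&\vb^T\\ \vc&B\end{bmatrix},\qquad Q_s=A+sH,\qquad
 g(z)=z+h(z).
$$
Then $\det(Q_s-z)=\det(B-z)\,(a+s-g(z))$. Almost surely, every eigenvalue
of $B$ is a simple pole of $g$. So the eigenvalues of $Q_s$ are exactly the
solutions of $g(z)=a+s$. Moreover
\begin{equation}\label{e:schur}
 (Q_s-z)^{-1}=\begin{bmatrix}0&0\\0&(B-z)^{-1}\end{bmatrix}
 +\frac1{a+s-g(z)}\begin{bmatrix}1\\-(B-z)^{-1}\vc\end{bmatrix}
 \begin{bmatrix}1&-\vb^T(B-z)^{-1}\end{bmatrix}.
\end{equation}
W.o.p., $A$ and $B$ have regular spectra, $|a|\le\log n$, and
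$\|A\|\le s_1/4$. We use these facts without further mention.

\subsection{Circles on which $g$ avoids a value}

\begin{proposition}\label{p:circle}
Let $d$ be subpolynomial and $\e>0$. W.o.p., for every $z_0\in\Zi$ with
$|z_0|\le\sqrt n+d$ and every $w\in\C$, there is a circle with centre $z_0$
and radius in $[2,3]$, at distance at least $\eta$ from the spectrum of
$B$, on which
$$
 |g(z)-w|\ge n^{-\e}\Lambda(z_0)^{1/2}.
$$
\end{proposition}

\begin{proof}
Condition on a regular spectrum of $B$. Fix $z_0$ and an integer $\ell$,
and put $S=\Lambda(z_0)^{1/2}$. By (R2) and $N\eta=o(1)$, we can choose
$\ell$ circles about $z_0$ at distance at least $\eta$ from the spectrum,
with radii in $[2,3]$ differing pairwise by at least $1/(2\ell)$.

\smallskip\noindent{\em Claim.} Fix a point $z_i$ on each circle. Then the
least eigenvalue $\nu$ of the Gram matrix of the $\ell$ vectors
$(B-z_i)^{-1}\vc$ satisfies $S^2\prec\nu$.
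\smallskip

By (R2) and (R3) there are $\ell\lceil R\rceil$ eigenvalues, pairwise at
distance at least $1$, within distance $d+2R$ of $z_0$. Call them
{\em probes}. List them last in the Schur form, and split them into
$\lceil R\rceil$ groups of size $\ell$. Let $I$ consist of $0$ and the
indices of the other eigenvalues.

Fix a unit vector $\alpha\in\C^\ell$. By~\eqref{e:rec}, for a probe
$\beta_j$ the variable $X_j=\sum_i\alpha_iy_j(z_i)$ is, given the previous
rows, a centred Gaussian with variance at least
$$
 V_j:=\sum_{l\in I}\Big|\sum_i\frac{\alpha_i\,y_l(z_i)}{z_i-\beta_j}\Big|^2 .
$$
For each group, the $\ell\times\ell$ matrix $(1/(z_i-\beta_j))$ has entries
bounded by $1/\eta$. By Cauchy's determinant formula, its determinant has
modulus at least $n^{-o(1)}$. So its inverse has norm at most $n^{o(1)}$,
and
$$
 \max_{j\text{ in the group}}V_j\ \ge\
 V:=n^{-o(1)}\min_i\sum_{l\in I}|y_l(z_i)|^2 .
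$$
By~\eqref{e:prod} and Lemma~\ref{l:res}(a), $S^2\prec V$.

The numbers $V_j$ and $V$ do not depend on the rows of the probes. So each
group has a conditional probability at least $1/e$ of producing a $j$ with
$|X_j|^2\ge V$. There are $\lceil R\rceil$ groups, hence w.o.p.\
$\|\sum_i\alpha_i(B-z_i)^{-1}\vc\|^2\ge V$. Apply this to a $(1/n)$-net of
unit vectors $\alpha$, which has $n^{\Oh(\ell)}$ elements. Since
$\|(B-z_i)^{-1}\vc\|\prec S$, the claim follows.

By Lemma~\ref{l:res}(c) we may assume that $|h|$ and $|g'|$ are at most
$n^{\e/4}S$ on the circles. Suppose that, for some $w$, each circle has a
point where $|g-w|<n^{-\e}S$. Then $|w-z_0|\le n^\e S$. Move these points
into fixed nets of mesh $n^{-5\e/4}$ on the circles, and move $w$ into a
fixed net of mesh $n^{-\e}S$. We obtain one of $\Oh(n^{4\e+5\e\ell/4})$
fixed tuples $(w,z_1,\ldots,z_\ell)$, and it satisfies
$|g(z_i)-w|\le3n^{-\e}S$ for all $i$.

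Given $B$ and $\vc$, the vector $(g(z_i))_i$ is Gaussian, and the least
eigenvalue of its covariance is $\nu$. By the claim we may assume
$\nu\ge n^{-\e/4}S^2$ for all tuples. Each tuple then satisfies the above
inequalities with probability $\Oh(n^{-7\e\ell/4})$. Summing over tuples
and over $z_0$ gives $\Oh(n^{1+4\e-\e\ell/2})$. This proves the
proposition, because $\ell$ is arbitrary.
\end{proof}

\subsection{Eigenvalues near the disc do not travel far}

\begin{lemma}\label{l:short}
Let $d$ be subpolynomial and $0<\e<1/40$. W.o.p., every continuous branch
$\la_s$ of eigenvalues of $Q_s$ satisfies the following, for all
$s,s'\in[0,s_1]$.

{\bf (a)} If $|\la_s|\le\sqrt n+d$ and $|\la_{s'}-\la_s|\ge4$, then
$|s'-s|\ge n^{1/4-2\e}$.

{\bf (b)} If $|\la_t|\le\sqrt n+d$ for all $t$ between $s$ and $s'$, then
$|\la_{s'}-\la_s|\le n^{3\e}$.
\end{lemma}

\begin{proof}
(a) Take $z_0\in\Zi$ with $|z_0-\la_s|<1$, and put
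$S=\Lambda(z_0)^{1/2}\ge n^{1/4-\e}$. Apply Proposition~\ref{p:circle} with
$d+1$ in place of $d$ and with $w=a+s$. The branch meets the resulting
circle at some time $t$ between $s$ and $s'$. Since $g(\la_t)=a+t$,
\begin{equation}\label{e:cross}
 |t-s|\ge n^{-\e}S,\qquad|a+t-\la_t|=|h(\la_t)|\le n^\e S .
\end{equation}

(b) Suppose not. Stop the branch when its distance from $\la_s$ first
equals $n^{3\e}$. Cut it at the first times when this distance equals
$4,8,12,\ldots$ This gives $\lfloor n^{3\e}/4\rfloor$ nonoverlapping time
intervals. To each of them~\eqref{e:cross} applies, with its own value of
$S$. As $S\ge n^{3\e}$, each contains a subinterval of length $n^{-\e}S$ on
which $1+|a+t-\la_s|\le2n^\e S$. Therefore
$$
 \frac{\lfloor n^{3\e}/4\rfloor}{2n^{2\e}}
 \le\int_0^{s_1}\frac{dt}{1+|a+t-\la_s|}\le2\log(1+s_1),
$$
which is false for large $n$.
\end{proof}

From now on $\la_s$ is the branch followed by the algorithm. As in
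Lemma~\ref{l:tail}, $\la_{s_1}$ is the only eigenvalue of $Q_{s_1}$ within
$s_1/2$ of $s_1$. It satisfies $|\la_{s_1}-s_1|\le\|A\|\le s_1/4$. So the
branch starts outside the disc $|z|\le\sqrt n$. Apply
Lemma~\ref{l:short}(b) to its excursions into this disc. We obtain a
subpolynomial $r\ge R$ such that w.o.p.
\begin{equation}\label{e:depth}
 |\la_s|\ge\sqrt n-r\qquad\text{for all }s\in[0,s_1].
\end{equation}
We fix this $r$. Let $s_0$ be the largest $s\le s_1$ with
$|\la_s|=\sqrt n+r^3$. It exists w.o.p., by (R1) for $A$.

\begin{lemma}\label{l:stop}
We have $\sup_{0\le s\le s_0}|\la_s-\la_0|\prec1$.
\end{lemma}

\begin{proof}
Let $s'$ be the largest $s\le s_1$ with $|\la_s|=\sqrt n+n^{1/5}$, so that
$s'>s_0$. By Lemma~\ref{l:res}(c), $|h(\la_{s'})|\prec n^{3/20}$. Hence
$s'=g(\la_{s'})-a\le\sqrt n+2n^{1/5}$. For small $\e$,
Lemma~\ref{l:short}(a) gives $s_0\le\sqrt n-\frac12n^{1/4-2\e}$.

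Now let $s\le s_0$ and $|\la_s|\ge\rho$. Then
$|h(\la_s)|=|a+s-\la_s|\ge\frac13n^{1/4-2\e}$. By Lemma~\ref{l:res}(c) this
forces $\Lambda(\la_s)\ge n^{1/2-5\e}$, and so
$|\la_s|\le\sqrt n+n^{6\e}$. Since $\e$ is arbitrary, there is a
subpolynomial $d$ such that w.o.p.\ $|\la_s|\le\sqrt n+d$ on $[0,s_0]$.
Apply Lemma~\ref{l:short}(b).
\end{proof}

\subsection{A few rows determine the landing place}

Let $k:=\lfloor\sqrt n/r^2\rfloor$. Perform $k-1$ steps of the Householder
reduction of $A$ to lower Hessenberg form. This is a conjugation by a
unitary matrix fixing $e_1$. It leaves $H$, $a$, $g$, $\la_s$, $W$ and all
the norms above unchanged. We keep the name $A$ for the reduced matrix.

The entries of the reduced matrix are independent. In a row $i<k$, the
entries $a_{il}$ with $l\le i$ are standard, $a_{i,i+1}=\chi_i>0$ with
$\chi_i^2\sim\Gamma_{n-i}$, and the others vanish. The rows $k,\ldots,n$
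are standard. Let $\mcF$ be the $\sigma$-algebra generated by the first
$k-1$ rows.

\begin{proposition}\label{p:land}
There is a random point $\zeta$, conditionally independent of $A$ given
$\mcF$, such that $\sup_{0\le s\le s_0}|\la_s-\zeta|\prec1$.
\end{proposition}

\begin{proof}
Obtain $\tilde A$ from $A$ by resampling the rows $k,\ldots,n$. Mark the
objects attached to $\tilde A$ with a tilde, and put $\zeta=\tilde\la_0$.

The coefficient of $z^{-j-1}$ in $h$ at infinity is $-\vb^TB^j\vc$. This is
a sum over closed walks of length $j+2$ from the index $1$. By the
Hessenberg shape, it involves only the first $k-1$ rows when $j+2\le k-1$.
So $g-\tilde g$ vanishes at infinity to order at least $k-1$. W.o.p.\ it is
holomorphic for $|z|\ge\rho$ and bounded by $n$ on $|z|=\rho$. The Schwarz
lemma and $r\ge\log^2n$ give
\begin{equation}\label{e:close}
 |g(z)-\tilde g(z)|\le n(\rho/|z|)^{k-1}\le e^{-r/2}
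 \qquad\text{for }|z|\ge\sqrt n+r^3-1 .
\end{equation}

The rational function $g$ has at most $2n$ critical values, and they are
independent of $a$. So w.o.p.\ none lies in the strip
$|\im(w-a)|<e^{-r/4}$. On this strip, $g$ has a holomorphic inverse branch
$\psi$ with $\psi(a+s)=\la_s$. Being an eigenvalue of $A+(w-a)H$, the
number $\psi(w)$ has modulus at most $\|A\|+|w-a|$. Let $D_s$ be the closed
disc of radius $2e^{-r/2}$ about $a+s$. For $s\in[0,s_1]$, Cauchy's
estimate gives $|\psi-\la_s|\le C\sqrt n\,e^{-r/4}\le1$ on $D_s$.

For $s\in[s_0,s_1]$ we can therefore apply~\eqref{e:close} at $z=\psi(w)$.
It gives $|\tilde g(\psi(w))-w|\le e^{-r/2}$ on $D_s$. By Rouch\'e's
theorem, the equation $\tilde g(\psi(w))=a+s$ has exactly one solution
$w_s\in D_s$. Then $\psi(w_s)$ is a continuous branch of eigenvalues of
$\tilde A+sH$. At $s=s_1$ it lies within $s_1/4+1$ of $s_1$, so it is the
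branch $\tilde\la_s$.

Thus $|\la_s-\tilde\la_s|\le1$ on $[s_0,s_1]$, and by symmetry on
$[\tilde s_0,s_1]$. In particular this holds at
$s=\min\{s_0,\tilde s_0\}$. Apply Lemma~\ref{l:stop} to both $A$ and
$\tilde A$.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{s:upper}

We use the following case of the weighted Kac--Rice formula
\cite[Chapter~6]{AW}. Let $F=F_0+\sum_i\gamma_iF_i$ be a finite sum, where
the $F_i$ are deterministic and holomorphic on a domain $D$, the $\gamma_i$
are independent and standard, and $V=\sum_{i\ge1}|F_i|^2>0$. The density of
$F(z)$ at $0$ is at most $1/(\pi V(z))$. So every deterministic measurable
$\varphi\ge0$ satisfies
\begin{equation}\label{e:KR}
 \E\sum_{\la\in D,\ F(\la)=0}\frac{\varphi(\la)}{|F'(\la)|^2}
 \le\frac1\pi\int_D\frac{\varphi(z)}{V(z)}\,dz .
\end{equation}

\subsection{Outside the disc}

\begin{lemma}\label{l:out}
For each small $\e>0$ there is an event $\mcG$ of overwhelming probability
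with
$$
 \E\Big(1_{\mcG}\int_0^{s_1}\sum_{|\la|\ge\rho}W(Q_s,\la)\,ds\Big)
 \le n^{1+4\e}.
$$
\end{lemma}

\begin{proof}
Let $\la$ be an eigenvalue of $Q_s$ with $|\la|\ge\rho$, and let
$F=a+s-g$. On the circle $|w-\la|=1$, Lemma~\ref{l:res}(c) gives
$|F(w)|=|g(\la)-g(w)|\prec\Lambda(\la)^{1/2}$. By~\eqref{e:schur} it also
gives $\|F(w)(Q_s-w)^{-1}\|\prec\Lambda(\la)$. By Lemma~\ref{l:max},
w.o.p.\ all such $s$ and $\la$ satisfy
$$
 W(Q_s,\la)\le\frac{n^\e\Lambda(\la)^2}{|F'(\la)|^2},\qquad
 |\la-s|=|a-h(\la)|\le n^{1/4+\e}.
$$
Let $\mcG$ be the event that this holds and $B$ has a regular spectrum.

Apply~\eqref{e:KR} to the Gaussians $(a,\vb)$. Here
$V(z)=1+\|(B-z)^{-1}\vc\|^2$. Given a regular spectrum,
$\E V(z)^{-1}\le CR^2/\Lambda(z)$ by Lemma~\ref{l:res}(a). The expectation
in the statement is thus at most
$$
 Cn^\e R^2\int_0^{s_1}\!\!
 \int_{\substack{|z|\ge\rho\\|z-s|\le n^{1/4+\e}}}\Lambda(z)\,dz\,ds
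 \ \le\ Cn^{1/2+3\e}R^2\int_\rho^{2s_1}\Lambda(t)\,dt .
$$
For the inequality, integrate first in $s$ and then along the arcs
$|z|=t$, $|\im z|\le n^{1/4+\e}$. The last integral is
$\Oh(\sqrt n\log n)$.
\end{proof}

\subsection{The Hessenberg recurrence}

Fix $s\in[0,s_1]$. Let $x(z)\in\C^k$ be the vector with $x_1=1$ that is
annihilated by the first $k-1$ rows of $Q_s-z$. Its entries are
$\mcF$-measurable polynomials in $z$. Put
$q(z):=\sum_{l\le k}a_{kl}x_l(z)-zx_k(z)$.

\begin{lemma}\label{l:hess}
Fix $p$ and let $\big||w|-\sqrt n\big|\le2r$.

{\bf (a)} The $L^p$ norm of $|q(w)|/\|x(w)\|$ is at most $n^{1/4+o(1)}$.

{\bf (b)} There is a variable $\theta(w)$ with $\|\theta(w)\|_p=\Oh(1)$
such that $\|x(w)\|\le(1+\theta(w)|w-z|)\,\|x(z)\|$ for all $z\in\C$.
\end{lemma}

\begin{proof}
We may take $p$ to be an integer. Write $x=x(w)$ and
$X_i=\sum_{l\le i}|x_l|^2$. For $2\le i<k$ we have
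$\chi_ix_{i+1}=wx_i-\sum_{l\le i}a_{il}x_l$. A standard $\gamma$ satisfies
$\E|z+\gamma|^{2p}\le(|z|^2+p)^p$, and $\E\chi_i^{-2p}\le(n-k-p)^{-p}$. By
the choice of $k$, for large $n$ we have $|w|^2/(n-k-p)\le1+1/k$ and
$p/(n-k-p)\le1/k^2$. Hence
\begin{equation}\label{e:step}
 \E\big(|x_{i+1}|^{2p}\mid\text{rows }1,\ldots,i-1\big)
 \le\big((1+k^{-1})|x_i|^2+k^{-2}X_i\big)^p .
\end{equation}

(a) Let $t_i=|x_i|^2/X_i$. We show that $\|t_i\|_p\le4/i$, which is trivial
for $i\le4$. Assume it for some $i\ge4$, and let $y=|x_{i+1}|^2/X_i$.
By~\eqref{e:step}, $\|y\|_p\le\frac4i(1+\frac2i)$. We have
$t_{i+1}=y/(1+y)$, and the function $u\mapsto(1+u^{-1/p})^{-p}$ is concave.
Jensen's inequality gives
$$
 \frac1{\|t_{i+1}\|_p}\ge1+\frac1{\|y\|_p}\ge\frac i4+\frac12,
$$
which completes the induction. Finally,
$|q(w)|/\|x\|\le|w|\sqrt{t_k}+|\gamma|$ with $\gamma$ standard, and
$\sqrt{n/k}=n^{1/4+o(1)}$.

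(b) Let $P_w$ be the lower triangular matrix formed by the rows
$1,\ldots,k-1$ and the columns $2,\ldots,k$ of $A-w$. The vector
$x(w)-x(z)$ has first entry zero, and $P_w$ maps its other entries to
$(w-z)(x_1(z),\ldots,x_{k-1}(z))$. So we can take
$\theta(w)=\|P_w^{-1}\|_F$.

The $j$th column of $P_w^{-1}$ solves the same recurrence, started with
$x_1=\cdots=x_j=0$ and $x_{j+1}=1/\chi_j$. By~\eqref{e:step}, each step
multiplies $\max_{l\le i}\||x_l|^2\|_p$ by at most $1+2/k$. So this maximum
stays $\Oh(1/n)$, and $\|\theta(w)^2\|_p=\Oh(k^2/n)=\Oh(1)$.
\end{proof}

\subsection{At the edge}

The next estimate holds at every place on the edge, whatever the first
$k-1$ rows are.

\begin{proposition}\label{p:edge}
Let $\e>0$. For every $s\in[0,s_1]$ and every $z_0\in\Zi$ with
$\big||z_0|-\sqrt n\big|\le r+1$, there is an event $\mcG_{s,z_0}$ of
overwhelming probability, depending on $A$ alone, such that
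$$
 \E\Big(1_{\mcG_{s,z_0}}\sum_{|\la-z_0|<1}W(Q_s,\la)\ \Big|\ \mcF\Big)
 \le n^{1/2+\e}.
$$
\end{proposition}

\begin{proof}
Let $B'$ be the trailing $(n-k)\times(n-k)$ block of $A$. Let $Z$ be the
$(n-k)\times k$ block to its left, and let $\vb'$ consist of the last $n-k$
entries of row $k$. Call an eigenvalue $\beta_j$ of $B'$ {\em near} if
$|\beta_j-z_0|<6$. Put
$$
 f(z)=q(z)-\vb'^T(B'-z)^{-1}Zx(z),\qquad
 P(z)=\prod_{\text{near}}(z-\beta_j),\qquad F=Pf .
$$
Taking the Schur complement of $B'-z$ gives
$\det(Q_s-z)=\pm\chi_1\cdots\chi_{k-1}\det(B'-z)f(z)$. Hence
$F(z)/\det(Q_s-z)$ is holomorphic and nonzero for $|z-z_0|<6$.

We restrict to the event that $B'$ has a regular spectrum. The number $N'$
of near eigenvalues is then $\Oh(N)$. Given this spectrum, choose a circle
about $z_0$ with radius in $[4,5]$, at distance at least $\eta$ from it.
Let $w$ lie on this circle. Then $|P(w)|\le11^{N'}=n^{o(1)}$. The vector
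$Zx(w)/\|x(w)\|$ is standard and independent of $(B',\vb')$. By
Lemmas~\ref{l:res}(b) and~\ref{l:hess} and H\"older's inequality,
$|F(w)|/\|x(z_0)\|$ has $L^p$ norm at most $n^{1/4+o(1)}$, for every fixed
$p$. Cauchy's integral formula yields
$$
 \max_{|w-z_0|\le3}|F(w)|\prec n^{1/4}\|x(z_0)\| .
$$

Next apply Proposition~\ref{p:circle} to the value $a+s$. Together
with~\eqref{e:schur} and Lemma~\ref{l:res}(c), it gives a circle about
$z_0$, with radius in $[2,3]$, on which $\|(Q_s-w)^{-1}\|\prec n^{1/4}$. We
use Lemma~\ref{l:max} on this circle. By Lemma~\ref{l:hess}(b),
$\|x(z_0)\|\prec\|x(z)\|$ simultaneously for $z$ in the disc
$D=\{|z-z_0|<1\}$. So w.o.p.\ every eigenvalue $\la\in D$ of $Q_s$
satisfies
\begin{equation}\label{e:WF}
 W(Q_s,\la)\le n^{1+\e/2}\,\frac{\|x(\la)\|^2}{|F'(\la)|^2}.
\end{equation}
Let $\mcG_{s,z_0}$ be the event that~\eqref{e:WF} holds and $B'$ has a
regular spectrum.

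Apply~\eqref{e:KR} to the entries of row $k$, with $\varphi=\|x\|^2$. Here
$$
 V(z)=|P(z)|^2\,\|x(z)\|^2\big(1+\|(B'-z)^{-1}\vc_z\|^2\big),\qquad
 \vc_z=Zx(z)/\|x(z)\| .
$$
Almost surely $V$ is positive on $D$, including at the near eigenvalues.
Given $\mcF$, the vector $\vc_z$ is standard and independent of $B'$. So
given $\mcF$ and a regular spectrum of $B'$, formula~\eqref{e:prod} and
Lemma~\ref{l:res}(a) give
$$
 \E\frac{\varphi(z)}{V(z)}
 \le\frac{CR^2}{\Lambda(z)}\prod_{\text{near}}
 \E\frac1{|z-\beta_j|^2+|\gamma_j|^2}
 \le n^{-1/2+o(1)}\prod_{\text{near}}\log\Big(1+\frac1{|z-\beta_j|^2}\Big).
$$
We used $\int_0^\infty e^{-t}(u+t)^{-1}dt\le\log(1+1/u)$. By H\"older's
inequality and rearrangement, the integral of the last product over $D$ is
at most
$$
 \pi\int_0^1\log^{N'}(2/u)\,du\le2\pi\,N'!=n^{o(1)}.
$$
Combining this with~\eqref{e:WF} proves the proposition.
\end{proof}

\subsection{Conclusion of the proof}

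The lower bound in Theorem~\ref{t:upper} follows from
Theorem~\ref{t:lower}. For the upper bound, fix a small $\e>0$ and
$s\in[0,s_1]$.

If $|\la_s|<\rho$ then $s<s_0$. By~\eqref{e:depth} and
Proposition~\ref{p:land}, w.o.p.\ $\la_s$ then lies at distance less than
$1$ from some $z_0\in\Zi$ with $\big||z_0|-\sqrt n\big|\le r+1$ and
$|z_0-\zeta|\le n^\e$. By~\eqref{e:rare}, the failure of this statement or
of any $\mcG_{s,z_0}$ contributes $o(1)$ to the mean of $W$. Summing over
the lattice points with $\big||z_0|-\sqrt n\big|\le r+1$, we get
\begin{align*}
 \E\big(1_{|\la_s|<\rho}\,W(Q_s,\la_s)\big)
 &\le o(1)+\sum_{z_0}\E\Big(1_{|z_0-\zeta|\le n^\e}\;1_{\mcG_{s,z_0}}
 \sum_{|\la-z_0|<1}W(Q_s,\la)\Big)\\
 &\le o(1)+n^{1/2+\e}\sum_{z_0}\Prob\{|z_0-\zeta|\le n^\e\}
 \ \le\ Cn^{1/2+3\e}.
\end{align*}
The second line uses Proposition~\ref{p:edge} and the conditional
independence of $\zeta$ and $A$.

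Integrate over $[0,s_1]$ and add Lemma~\ref{l:out}, again
using~\eqref{e:rare}. This gives
$$
 \E\int_0^{s_1}W(Q_s,\la_s)\,ds\le Cn^{1+4\e}.
$$
By~\eqref{e:rare}, the factor $\|A^\perp\|_F$ in~\eqref{e:L} can be
replaced by $2n$ on this range, at a cost $o(1)$. By Lemma~\ref{l:tail}
with $\Delta=1$, the range $s\ge s_1$ contributes $\Oh(\sqrt n)$ to $\E L$.
Hence $\E K(A,H,1)\le1+C\E L\le Cn^{2+4\e}$ for large $n$. Since $\e$ is
arbitrary, the theorem follows. \qed

\end{document}
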